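# A short proof that pricing and dispatching for ride sharing is a convex problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A ride-sharing platform moves its fleet by setting prices. Chen, Shen, Tang and Zuo showed that, with non-atomic drivers, integer travel times and randomized prices, the platform's problem is equivalent to a Markov decision process with linear transitions and concave rewards. We give a simpler proof, valid whenever the reward of each route at each step is bounded above. One telescoping sum handles the travel times, and mixing two price lotteries gives concavity.

The two problems have the same value, and prices can be recovered with arbitrarily small loss, using at most two prices per route and step. The loss is zero if demand and reward are continuous on $[0,\infty]$, or if the objective is revenue and revenue vanishes as the price tends to infinity. An example shows that exact recovery needs some such hypothesis.

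## 1 Introduction

The price of a ride determines both what a platform earns now and where its drivers will be later. Two features make the resulting problem awkward. Trips last several time steps, so the positions of the free drivers are not a Markov state. Also, earnings need not be concave, either in the price or in the number of rides sold.

The main theorem of Chen, Shen, Tang and Zuo [4, Theorem 3.1] removes both obstacles. It turns the problem into a Markov decision process (MDP) that can be written as a convex program. They call the new reward "convex". As their proof makes clear, this means a concave function to be maximized.

### 1.1 Our contribution

We prove the theorem from two observations (Section 3).

The first is that a driver gains nothing by waiting on the road, since he could wait at his destination instead. So if a trip's reward is paid at departure, the auxiliary nodes that count down travel time can be ordinary nodes, subject to no extra rule. Each original supply constraint is then a sum of supply constraints of the new graph.

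The second is standard in auction theory. If the reward of a flow is *defined* as the supremum over price lotteries that produce it, then concavity follows by tossing a coin.

The proof in [4] also says that the new reward is the ironed objective and is attained by two prices. We do not need these facts for the equivalence, and we derive them separately in Section 4. Attainment is taken for granted in [4] and can fail. We prove it when demand and reward are continuous on $[0,\infty]$, and for revenue under every value distribution with finite mean.

### 1.2 Related work

Ironing is due to Myerson [9], and its interpretation through revenue curves to Bulow and Roberts [3]. We take the definition of the revenue curve as an optimum over lotteries, and the mixing argument for its concavity, from Alaei, Fu, Haghpanah and Hartline [1]. That two prices suffice is a classical fact of Carathéodory type. Our proof of it adapts the splitting of a centered distribution into two-point distributions, familiar from the Skorokhod embedding [5].

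Cumulative supply constraints are standard in the theory of flows over time, which goes back to Ford and Fulkerson [7]. Feng, Gluzman and Dai [6] index cars by destination and remaining travel time, as we do. Banerjee, Freund and Lykouris [2] obtain a convex relaxation of a queueing model, assuming concave reward curves. Ma, Fang and Parkes [8] and Zhao, Chen, Zhang and Zhou [10] use network flows for models with indivisible drivers.

The closest work is [4] itself, whose proof is the only one of this theorem that we know. Our proof differs in three ways.

1. They subdivide each edge, copy its demand to the pieces, and split its reward among them. We leave each reward on one edge and at its original time, so changing demand and trips that end after the horizon need no attention.
2. They require equal prices along a subdivided edge, and then assert a bijection between dispatching behaviors. We impose no such constraint, and we verify the correspondence by adding inequalities.
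3. They invert the demand function, use monotonicity of the objective in the price, apply Jensen's inequality to a concave envelope, and analyze its ironed intervals. Our proof of the equivalence uses none of these steps.

The tools are known. What we add is the reduction without side constraints in Lemma 3.2 and the shorter proof that results.

## 2 Model

We work with problem (2.4) of [4], which is the subject of their theorem. In that formulation, rejecting requests and moving empty cars are already expressed through prices.

**Drivers.** The city is a finite, strongly connected digraph $G=(V,E)$ with $E\neq\emptyset$. Edge $e$ has an integer travel time $\Delta\tau(e)\ge1$, and $L$ denotes the largest one. Time runs over $\tau=1,\dots,T$. A unit mass of drivers starts with distribution $w_1$ on $V$.

A *flow* specifies the mass $q_\tau(e)\ge0$ that departs along $e$ at step $\tau$, with $q_\tau=0$ for $\tau\le0$. It is *feasible* if, for all $v$ and $\tau$,

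$$\sum_{e\in \mathrm{OUT}(v)}q_\tau(e)\le w_\tau(v),\tag{2.1}$$

where

$$w_{\tau+1}(v)=w_\tau(v)-\sum_{e\in \mathrm{OUT}(v)}q_\tau(e)+\sum_{e\in \mathrm{IN}(v)}q_{\tau+1-\Delta\tau(e)}(e).\tag{2.2}$$

**Demand and reward.** For a price $p\in[0,\infty]$, let $D_\tau(p|e)$ be the mass of requests on $e$ at step $\tau$ whose value is at least $p$. As in [4], demand is normalized so that $D_\tau(0|e)=1$ and $D_\tau(\infty|e)=0$. Under the objective $g$, the price $p$ earns

$$r_\tau(p|e)=g_\tau\big(p,D_\tau(p|e)\,\big|\,e\big).$$

We assume only that each $r_\tau(\cdot|e)$ is real-valued, measurable and bounded above. When $e$ and $\tau$ are fixed, we write $D$ and $r$.

**Plans.** A *lottery* is a distribution of prices under which $r$ is integrable. It has flow $\mathbb E D(p)$ and reward $\mathbb E r(p)$. A *plan* chooses a lottery for every edge and step, and it is feasible if its flow is. The *original problem* for the instance $\langle G,D,g,\Delta\tau\rangle$ is to maximize the total reward over feasible plans. The dynamics are deterministic, so plans also cover policies that react to the state.

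**Horizon.** For finite $T$, the data may vary with time. If the data are static, we also allow $T=\infty$, and the objective is then the lower limit of the average reward per step.

**Markov decision process.** Suppose that $\Delta\tau\equiv1$ and that the reward on each edge is a function of its flow. Then the instance is an MDP with state $w_\tau$, action $q_\tau$ subject to (2.1), and the linear transition (2.2). Its trajectories are the feasible flows. The transition preserves nonnegativity and total mass, so states are probability vectors and each $q_\tau(e)$ lies in $[0,1]$.

## 3 Problem Analysis

For $q\in[0,1]$, define

$$\hat g_\tau(q|e)=\sup\big\{\mathbb E\,r_\tau(p|e)\ :\ \mathbb E\,D_\tau(p|e)=q\big\},\tag{3.1}$$

where the supremum is over lotteries.

**Theorem 3.1.** *For every instance $\langle G,D,g,\Delta\tau\rangle$ of Section 2, there is an MDP $\langle G',D',g',\Delta\tau'\rangle$ with the same horizon, linear transitions and concave rewards $g'$, whose edge set $E'$ contains a copy of $E$, such that:*

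*(a) The flow of every feasible plan extends to a trajectory that earns at least as much at every step.*

*(b) For every trajectory and every $\varepsilon>0$, some feasible plan has the same flow on $E$ and loses at most $\varepsilon$ over all steps together. If the suprema (3.1) are attained, this holds with $\varepsilon=0$.*

*Hence the two problems have the same optimal value. When the suprema are attained, optimal solutions transfer in both directions. Moreover, $|V'|\le L|V|$ and $|E'|\le|E|+(L-1)|V|$, and static data give a static MDP.*

The theorem follows from Lemmas 3.2 and 3.3.

### 3.1 Removing travel times

For $v\in V$, let $\ell(v)$ be the longest travel time of an edge entering $v$. Attach to $v$ a path of new nodes and edges

$$v_{\ell(v)-1}\to\cdots\to v_1\to v_0=v.$$

Redirect each original edge $e=(s,v)$ so that it ends at $v_{\Delta\tau(e)-1}$, keeping its name. Give every edge travel time $1$, and let the new nodes start empty. This defines $G'$.

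Each edge of $G$ has become a path with the same endpoints, and these paths cover all new nodes. So $G'$ is strongly connected. Drivers may wait at any of its nodes.

**Lemma 3.2 (Telescoping).** *The feasible flows of $G$ are exactly the restrictions to $E$ of the feasible flows of $G'$.*

*Proof.* Put $Q_\tau(e)=\sum_{\sigma\le\tau}q_\sigma(e)$. Summing (2.2) over time shows that, in either graph, (2.1) is the inequality

$$\sum_{e\in \mathrm{OUT}(v)}Q_\tau(e)\le w_1(v)+\sum_{e\in \mathrm{IN}(v)}Q_{\tau-\Delta\tau(e)}(e).\tag{3.2}$$

It holds trivially for $\tau\le0$.

Take any flow on $G'$, fix $v\in V$ and $\tau$, and write $\ell=\ell(v)$. Let $x_k$ be the total mass that has left $v_k$ by step $\tau-k$, with $x_\ell=0$. Let $a_k$ be the sum of $Q_{\tau-k}(e)$ over the edges of $G$ that enter $v$ and have travel time $k$. In $G'$, inequality (3.2) at node $v_k$ and step $\tau-k$ reads

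$$x_k-x_{k+1}\le w_1(v_k)+a_{k+1}\qquad(0\le k<\ell).\tag{3.3}$$

The sum of these inequalities is

$$x_0\le w_1(v)+a_1+\dots+a_\ell,$$

which is (3.2) in $G$ at node $v$ and step $\tau$. So feasible flows restrict to feasible flows.

Conversely, extend a feasible flow of $G$ by letting every new node send on all its drivers at every step. The constraints at the new nodes then hold with equality. The remaining constraint, the case $k=0$ of (3.3), is therefore equivalent to the sum, which holds by assumption. ∎

### 3.2 Concavity from randomized pricing

**Lemma 3.3 (Mixing).** *Each $\hat g=\hat g_\tau(\cdot|e)$ is finite and concave on $[0,1]$.*

*Proof.* Lotteries on $\{0,\infty\}$ produce every flow in $[0,1]$, and $r$ is bounded above, so $\hat g$ is finite. Take lotteries with flows $q_1,q_2$ and rewards $y_1,y_2$. Running the first with probability $\lambda$ and the second otherwise shows that

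$$\hat g\big(\lambda q_1+(1-\lambda)q_2\big)\ge\lambda y_1+(1-\lambda)y_2.$$

Now take the supremum over both lotteries. ∎

*Proof of Theorem 3.1.* On $G'$, set $g'=\hat g$ on $E$ and $g'=0$ on the new edges. These rewards are concave by Lemma 3.3. Set $D'(p)=\max\{1-p,0\}$ on every edge, so that choosing the flow $q$ amounts to posting the price $1-q$. The size bounds and the claim about static data hold by construction.

For (a), extend the plan's flow by Lemma 3.2. By (3.1), no edge earns less at any step.

For (b), the restriction $q$ of the trajectory to $E$ is feasible by Lemma 3.2. For each $e$ and $\tau$, choose a lottery with flow $q_\tau(e)$ whose reward is within $\varepsilon2^{-\tau}/|E|$ of the supremum (3.1). If the supremum is attained, choose a lottery that attains it. ∎

For finite $T$, Lemma 3.2 also lets us write the convex program on the original graph:

$$\text{maximize }\ \sum_{\tau=1}^{T}\sum_{e\in E}\hat g_\tau\big(q_\tau(e)\,\big|\,e\big)\qquad\text{subject to (3.2) and } 0\le q\le1.\tag{3.4}$$

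It has $T|E|$ variables and, apart from their bounds, $T|V|$ linear constraints, whatever the travel times are.

## 4 Characterization of Optimal Prices

We now describe the lotteries behind (3.1). Fix an edge and a step, and consider two conditions.

- **(C1)** $D$ and $r$ are continuous on $[0,\infty]$.
- **(C2)** $r(p)=(p-c)D(p)$ for a constant $c$, with $r(\infty)=0$, and $pD(p)\to0$ as $p\to\infty$.

Condition (C1) covers social welfare for atomless values with finite mean. Condition (C2) covers revenue net of cost, gross revenue and their convex combinations. It allows atoms, and its tail condition holds whenever the value $x$ has finite mean, because $pD(p)\le\mathbb E[x;\,x\ge p]$.

**Theorem 4.1.**

*(a) For every lottery, there is one on at most two prices with the same flow and at least the same reward. Hence $\hat g$ is the ironed objective, that is, the least concave function $h$ on $[0,1]$ with $h(D(p))\ge r(p)$ for all $p$.*

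*(b) Under (C1) or (C2), every value $\hat g(q)$ is attained by a lottery on at most two prices, and $\hat g$ is upper semicontinuous.*

*Proof.* (a) Let the lottery have flow $q$ and reward $y$. Then $X=D-q$ and $Y=r-y$ have mean zero. If some price has $X=0$ and $Y\ge0$, use that price alone.

Otherwise $Y<0$ wherever $X=0$. Thus $\mathbb E[Y;X\ne0]\ge0$, and $X$ is not almost surely zero, so

$$m:=\mathbb E[\,|X|;X>0]=\mathbb E[\,|X|;X<0]>0.$$

On each of the sets $\{X>0\}$ and $\{X<0\}$, choose a price at which $Y/|X|$ is at least its average under the probability density $|X|/m$. The two prices $p_+,p_-$ satisfy

$$\frac{Y(p_+)}{|X(p_+)|}+\frac{Y(p_-)}{|X(p_-)|}\ \ge\ \frac{\mathbb E[Y;X\neq0]}{m}\ \ge\ 0.$$

Post them with probabilities proportional to $1/|X(p_+)|$ and $1/|X(p_-)|$. Then $X$ has mean zero and $Y$ has nonnegative mean, as required.

The function $\hat g$ is concave and satisfies $\hat g(D(p))\ge r(p)$. Any other such function bounds the reward of every two-price lottery, so it is at least $\hat g$.

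(b) Call the pair (flow, reward) of a lottery its *outcome*. Let $C$ be the closure of $\{(D(p),r(p)):p\in[0,\infty]\}$. Under either condition $r$ is bounded, so $C$ is compact.

Every point of $C$ is an outcome. Under (C1), taking the closure adds nothing. Under (C2), prices tending to $\infty$ give the limit $(0,0)$, which is the outcome of the price $\infty$. Prices tending to a finite $p$ give limit points $(d,(p-c)d)$ with $0\le d\le D(p)$, since $D$ is nonincreasing and left-continuous. Each such point is the outcome of a lottery on $\{p,\infty\}$.

Let $K$ be the union of all segments with both ends in $C$. It is compact, being a continuous image of $C\times C\times[0,1]$. By mixing, its points are outcomes. By (a), every outcome lies at or directly below a point of $K$. Therefore

$$\hat g(q)=\max\{y:(q,y)\in K\}.$$

This gives attainment and upper semicontinuity, and (a) reduces a maximizing lottery to two prices. ∎

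Suppose that $T$ is finite and that every edge and step satisfies (C1) or (C2). Then (3.4) maximizes an upper semicontinuous function over a nonempty compact set, so it has a solution. By Theorems 3.1 and 4.1, every solution yields an exactly optimal plan with at most two prices per edge and step.

**Example 4.2 (Attainment can fail).** Take revenue with zero cost, and let the price $(1-q)^2/q$ have demand $q$, for $0<q\le1$. Then $r=(1-D)^2$ at finite prices, and $r(\infty)=0$. So $r\le1-D$, with equality only at $p=0$, and every lottery with flow $1/2$ earns less than $1/2$. On the other hand, mixing the price $0$ with ever larger finite prices shows that $\hat g(1/2)=1/2$.

The ironed objective is therefore not always attained. The $\varepsilon$ in Theorem 3.1(b) cannot be dropped in general, and the same qualification applies to the reduction in [4].
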